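# Gap-free bounds of optimal order for Arnoldi Ritz pairs of normal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence analysis of the Arnoldi method usually stops at the distance between an eigenvector and the Krylov subspace. For normal matrices the worst case of this distance is given by a discrete min-max problem. We determine how far the residuals of the computed Ritz vectors can lag behind those available in the subspace. Let $A$ be normal, assume $m$ steps without breakdown, and let $z$ be any complex number. Let $\rho$ be the smallest value of $\|(A-zI)y\|$ over the unit Ritz vectors $y$ of steps $1,\dots,m$. We prove that the $i$th smallest singular value of $A-zI$ on the $m$th Krylov subspace is at least $c\,i\rho/m$, where $c>0$ is an absolute constant. No separation of eigenvalues or Ritz values is assumed, and the order is optimal for all $i$ and $m$. The min-max value therefore bounds the residual of a computed Ritz pair. For Hermitian matrices and $i=1$ the worst loss is exactly $\sqrt m$. For nonnormal matrices it can be exponential in $m$.

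**Key words.** Krylov subspaces, Arnoldi method, Ritz vectors, normal matrices, min-max problem, orthogonal polynomials.

## 1. Introduction

We study the accuracy of the approximations that the Arnoldi method produces for the eigenvalue problem
$$Au=\lambda u,\qquad A\in\mathbb C^{N\times N}.$$
At step $k$ the method uses the subspace $\mathcal K_k=\operatorname{span}\{v,Av,\dots,A^{k-1}v\}$. It returns the Ritz pairs $(\theta,y)$, defined by $y\in\mathcal K_k$, $\|y\|=1$ and $Ay-\theta y\perp\mathcal K_k$.

The classical analysis [12, 1] estimates $\|(I-\mathcal P_m)u\|$, where $\mathcal P_m$ is the orthogonal projector onto $\mathcal K_m$. Bellalij, Saad and Sadok [2] bound this distance by a polynomial min-max value. Using convex programming, they show that the bound is attained for normal matrices; see also [11]. That estimate cannot be improved, but it describes the subspace rather than the output of the method.

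Passing from the subspace to the output is delicate. Jia and Stewart [8] obtain a Ritz value error of order $\|(I-\mathcal P_m)u\|^{1/m}$, and their bound for the Ritz vector needs a separation condition on the projected matrix. For general matrices any history of Ritz values is possible [5]. Such difficulties have led to other ways of extracting eigenpairs, by residual minimization [9, 7] or, recently, by randomization [13]. The bounds in [13] concern a simple eigenpair and involve its condition numbers.

Two earlier results are close in form to ours. For linear systems, Chen and Meurant [3] show that the best FOM residual up to step $m$ is within a factor $\sqrt{m+1}$ of the GMRES residual. We borrow their idea of considering the best step so far. For $|z|\ge\|A\|$, a resolvent inequality of Davies and Simon [4] places a Ritz value within distance $O(m)\|(A-zI)x\|$ of $z$, for every unit $x\in\mathcal K_m$. It does not cover interior points or bound the residual of the Ritz vector.

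To describe our results, put
$$\rho(z)=\min\{\|(A-zI)y\|:\ y\text{ is a unit Ritz vector of one of the steps }1,\dots,m\}.$$
For a Ritz pair, $\|(A-zI)y\|^2=|\theta-z|^2+\|Ay-\theta y\|^2$. Thus $\rho(z)$ controls both the position of a Ritz value and its residual. Let $s_1(z)\le\dots\le s_m(z)$ be the singular values of $A-zI$ restricted to $\mathcal K_m$. The number $s_1(z)$ is the smallest residual for the target $z$ that any method can extract from $\mathcal K_m$.

For every normal matrix, in the absence of breakdown, we prove
$$s_i(z)\ \ge\ c\,\frac im\,\rho(z),\qquad\qquad \sum_{j:\ |\lambda_j-z|\le r}\|\mathcal P_{m+1}u_j\|^2\ \le\ C\Big(1+\frac{mr}{\rho(z)}\Big). \tag{1.1}$$
Here $c$ and $C$ are absolute constants, and the $u_j$ are orthonormal eigenvectors with eigenvalues $\lambda_j$. Both inequalities have optimal order. The first shows that no extraction method gains more than a factor $O(m)$ over the best Ritz vector. Both show that a cluster of eigenvalues captured by the subspace improves the bound on $\rho$, whereas clusters spoil estimates that depend on gaps.

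### 1.1. Overview

Section 2 recalls the min-max bound and restates the problem in terms of orthogonal polynomials. A short argument there gives the explicit factor $14m^{3/2}$. Reaching the order $m$ requires the growth estimates of Section 3. Section 4 contains the main results, and Section 5 gives the examples that show their sharpness. Section 6 concludes.

### 1.2. Preliminaries and notations

Arithmetic is exact. Unless stated otherwise, $A$ is normal, with orthonormal eigenvectors $u_1,\dots,u_N$ and eigenvalues $\lambda_1,\dots,\lambda_N$, which need not be distinct. The initial vector $v=\sum_j\alpha_ju_j$ has norm one. We fix $m\ge1$ and assume throughout that there is no breakdown:
$$\dim\mathcal K_{m+1}=m+1. \tag{1.2}$$
Then $0<s_1(z)\le\rho(z)$, and $\rho$ is 1-Lipschitz. Replacing $A$ by $(A-zI)/\rho(z)$ changes neither the Krylov subspaces nor the Ritz vectors. We may therefore *normalize* a given point $z$ so that $z=0$ and $\rho(0)=1$.

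We write $\mathbb P_k$ for the polynomials of degree at most $k$ in the variable $t$. Zeros are counted with multiplicity. The closed disc with center $z$ and radius $r$ is $D(z,r)$. We set $\log^+x=\max(\log x,0)$ and
$$\mathcal A_{z,r}\,g=\frac1{2\pi}\int_0^{2\pi}g(z+re^{\imath\varphi})\,d\varphi .$$
The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Outline of the convergence analysis for Ritz pairs

### 2.1. Review

The min-max value introduced in [2] is
$$\eta_j^{(m)}=\min_{p\in\mathbb P_{m-1}}\ \max_l|\delta_{jl}-p(\lambda_l)| .$$
Expanding $\alpha_ju_j-p(A)v$ in the eigenbasis gives
$$|\alpha_j|\,\|(I-\mathcal P_m)u_j\|\le\eta_j^{(m)}. \tag{2.1}$$
For distinct eigenvalues, equality holds for a suitable $v$ [2, Theorem 5.1].

Let $(\lambda,u)$ be an eigenpair of an arbitrary matrix, with $\|u\|=1$. There is a unit vector $x\in\mathcal K_m$ whose distance from the line $\mathbb Cu$ equals $\|(I-\mathcal P_m)u\|$. Since $A-\lambda I$ vanishes on that line,
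$$s_1(\lambda)\le\|A-\lambda I\|\,\|(I-\mathcal P_m)u\|. \tag{2.2}$$
It remains to bound $\rho$ in terms of $s_1$.

### 2.2. Analysis based on orthogonal polynomials

Let $\mu=\sum_j|\alpha_j|^2\delta_{\lambda_j}$. For a polynomial $f$ put
$$\|f\|^2=\|f(A)v\|^2=\int|f|^2d\mu .$$
By (1.2) this defines a norm on $\mathbb P_m$. Let $q_0=1,q_1,\dots,q_m$ be the orthonormal polynomials.

If $(\theta,p(A)v)$ is a Ritz pair of step $k$, then $(t-\theta)p$ is orthogonal to $\mathbb P_{k-1}$ and is thus a multiple of $q_k$. The converse also holds. So the Ritz values are the zeros $\theta$ of $q_k$, and the Ritz vectors correspond, up to scaling, to
$$y_{k,\theta}(t)=\frac{q_k(t)}{t-\theta}.$$
Hence $\rho(z)^2=\min_{k,\theta}\big(|\theta-z|^2+\|y_{k,\theta}\|^{-2}\big)$. In particular,
$$\rho(0)=1\ \text{ and }\ |\theta|\le\tfrac12\quad\Longrightarrow\quad\|y_{k,\theta}\|^2\le2. \tag{2.3}$$

Define
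$$Q(t)=\sum_{k=0}^m|q_k(t)|^2,\qquad \nu=Q\mu=\sum_j\|\mathcal P_{m+1}u_j\|^2\,\delta_{\lambda_j}.$$
The measure $\nu$ has total mass $m+1$, and the sum in (1.1) is $\nu(D(z,r))$.

**Lemma 2.1.** *Let $s=s_1(z)$ and $D=D(z,2s)$. For any complex function $b$ on $D$,*
$$\frac1{s^2}\le12\int_DW\,d\mu,\qquad W=\sum_{k=0}^m|q_k'-bq_k|^2. \tag{2.4}$$
*Moreover,*
$$\rho(z)\le14\,m^{3/2}s_1(z). \tag{2.5}$$

*Proof.* Choose $p\in\mathbb P_{m-1}$ of norm one such that $f=(t-z)p$ has norm $s$. Chebyshev's inequality gives $\int_D|p|^2d\mu\ge3/4$. By the Cauchy–Schwarz inequality, $|g'-bg|\le\|g\|W^{1/2}$ for all $g\in\mathbb P_m$. The identity
$$p=(f'-bf)-(t-z)(p'-bp)$$
therefore yields $|p|\le3sW^{1/2}$ on $D$. This proves (2.4).

For (2.5), normalize $z$. We may assume $s\le1/8$, so that $D\subset D(0,1/4)$. We have $q_k'=\sum_\theta y_{k,\theta}$. Each term has norm at most $4$ in $L^2(D,\mu)$: use (2.3) if $|\theta|\le1/2$, and $|t-\theta|\ge1/4$ otherwise. Taking $b=0$ in (2.4) gives $s^{-2}\le192\,m^3$. □

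**Lemma 2.2.** *If $\phi$ is convex and nonnegative on $[0,\infty)$, then*
$$\sum_{i=1}^m\phi\big(s_i(z)^2\big)\le\int\phi\big(|t-z|^2\big)\,d\nu(t).$$
*In particular, $\nu\big(D(z,2s_i(z))\big)\ge3i/4$.*

*Proof.* Let $p_1,\dots,p_m\in\mathbb P_{m-1}$ be orthonormal right singular vectors, so that $s_i(z)^2=\int|t-z|^2|p_i|^2d\mu$. Apply Jensen's inequality to each probability measure $|p_i|^2\mu$, and use $\sum_i|p_i|^2\le Q$. For the last assertion take $\phi(x)=\max\big(0,1-x/(4s_i(z)^2)\big)$. □

## 3. Growth of the orthogonal polynomials

The idea is as follows. By (2.3), a polynomial $q_k$ with a zero near the origin has little mass there. A large concentration of $\nu$ must therefore come from polynomials without nearby zeros. We shall see that such polynomials force the concentration to persist on larger and larger discs, until it exceeds the total mass $m+1$.

### 3.1. General context

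For a set of indices $J\subset\{0,\dots,m\}$ containing $0$, let
$$Q_J=\sum_{k\in J}|q_k|^2,\qquad\nu_J=Q_J\mu,\qquad T_J(z,r)=\frac12\,\mathcal A_{z,r}\log\frac{Q_J}{Q_J(z)} .$$
We write $T$ when $J$ contains all indices. Since $\log Q_J$ is subharmonic, $T_J\ge0$. We also put
$$S(z,r)=\sum_{i=1}^m\log^+\frac r{s_i(z)} .$$
The function $T_J$ is the characteristic function of the curve $(q_k)_{k\in J}$ in the sense of value distribution theory. In the next three lemmas the leading terms have coefficient exactly one. This matters because they will be applied on an unbounded number of scales.

We use the inequalities of Weyl and Horn [6, Section 3.3] in the following form. If $XY$ is square, the modulus of a product of $n$ of its eigenvalues is at most the product of the $n$ largest singular values of $X$, times the corresponding product for $Y$.

**Lemma 3.1.** *Let $f\in\mathbb P_m$ with $f(z)\ne0$, and let $r>0$. Then*
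$$|f(z)|\prod_{f(\zeta)=0}\max\Big(1,\frac r{|\zeta-z|}\Big)\le\|f\|\,Q(z)^{1/2}e^{S(z,r)}. \tag{3.1}$$
*Consequently $T(z,r)\le S(z,r)+\log m$ for $m\ge3$.*

*Proof.* Take $z=0$ and let $E=\{g\in\mathbb P_m:g(0)=0\}$. The map $\Gamma:E\to\mathbb P_m$ given by $\Gamma g=g/t$ has singular values $1/s_i(0)$. Define $\Pi:\mathbb P_m\to E$ by $\Pi h=h-h(0)f/f(0)$.

Let $e$ be the unit normal to $E$ in $\mathbb P_m$ with $e(0)=Q(0)^{1/2}$. Since $\Pi$ is the identity on $E$, we have $\Pi\Pi^H=I+(\Pi e)(\Pi e)^H$. Thus $m-1$ singular values of $\Pi$ equal one, and the remaining one is
$$\omega=(1+\|\Pi e\|^2)^{1/2}=\|e-\Pi e\|=\frac{\|f\|\,Q(0)^{1/2}}{|f(0)|}.$$

For $g\in E$ we have $t\,\Pi\Gamma g\equiv g$ modulo $f$. Reduction modulo $f$ maps $E$ onto $\mathbb C[t]/(f)$, because $E+\mathbb Cf=\mathbb P_m$. It carries $\Pi\Gamma$ to multiplication by $1/t$. Hence the numbers $1/\zeta$, with their multiplicities, are among the eigenvalues of $\Pi\Gamma$. If $n$ zeros satisfy $|\zeta|<r$, the Weyl–Horn inequalities give
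$$\prod_{|\zeta|<r}\frac r{|\zeta|}\le\omega\prod_{i=1}^n\frac r{s_i(0)}\le\omega\,e^{S(0,r)} .$$
This is (3.1).

By Jensen's formula, the logarithm of the left side of (3.1) is $\mathcal A_{z,r}\log|f|$. Take $f=\sum_kg_kq_k$ with independent standard complex Gaussian coefficients. Then $\mathbb E\log|f(t)|=\frac12\log Q(t)-\gamma/2$, where $\gamma$ is Euler's constant, and $\mathbb E\log\|f\|\le\frac12\log(m+1)$. We obtain $T\le S+\frac12\log(m+1)+\gamma/2$, which implies the last assertion. □

The next lemma bounds $T_J$ from below. It uses the vanishing of a determinant at coinciding points, in the spirit of the incompressibility estimates of [10].

**Lemma 3.2.** *For $0<a<r$,*
$$\int_a^r\nu_J(D(z,x))\,\frac{dx}x\le T_J(z,r)+\log\frac ra .$$

*Proof.* Take $z=0$. The left side equals $\int g\,d\nu_J$, where $g(t)=\log^+\big(r/\max(|t|,a)\big)$. Choose an orthonormal basis $f_0,\dots,f_n$ of $\operatorname{span}\{q_k:k\in J\}$ such that $f_1,\dots,f_n$ vanish at $0$. Then $|f_0(0)|^2=Q_J(0)$ and $\int g|f_0|^2d\mu\le\log(r/a)$. This settles the case $n=0$.

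For $n\ge1$ put
$$\Delta=\det[f_i(t_l)]_{i,l=1}^n,\qquad\Psi(t_0)=\det[f_i(t_l)]_{i,l=0}^n .$$
Draw $(t_1,\dots,t_n)$ from the probability measure $|\Delta|^2d\mu^n/n!$. Expansion of the determinants and orthonormality give
$$\mathbb E\sum_{l=1}^ng(t_l)=\int g\sum_{i=1}^n|f_i|^2d\mu,\qquad\frac1{n!}\int|\Psi(t)|^2d\mu^n=Q_J(t).$$
Since $\Psi(0)=f_0(0)\Delta$, the second identity implies $\mathbb E|\Psi(t)/\Psi(0)|^2\le Q_J(t)/Q_J(0)$.

Almost surely $t_1,\dots,t_n$ are distinct nonzero zeros of $\Psi$. Jensen's formula and the concavity of the logarithm now yield
$$\mathbb E\sum_lg(t_l)\le\mathbb E\,\mathcal A_{0,r}\log|\Psi/\Psi(0)|\le T_J(0,r).$$
Adding the contribution of $f_0$ completes the proof. □

**Lemma 3.3.** *Suppose that no $q_k$ with $k\in J$ vanishes in $D(z,R)$. If $0<2r\le r'\le R/4$, then*
$$\frac{T_J(z,r)}r\le\frac{T_J(z,r')}{r'}+\frac{3r'}R\cdot\frac{T_J(z,R)}R .$$

*Proof.* The functions $h_k(t)=\log|q_k(z+t)/q_k(z)|$, $k\in J$, are harmonic near $D(0,R)$ and vanish at $0$. Let $x=r/R$, $x'=r'/R$, and
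$$L(\psi)=3xx'+2\sum_{n\ge2}\big(x^n-x\,x'^{\,n-1}\big)\cos n\psi .$$
The second term has modulus at most $2xx'/(1-x')\le3xx'$. So $L$ is nonnegative, and its mean is $3xx'$. Comparing Fourier coefficients gives
$$h_k(re^{\imath\varphi})=\frac r{r'}\,h_k(r'e^{\imath\varphi})+\frac1{2\pi}\int_0^{2\pi}L(\psi)\,h_k(Re^{\imath(\varphi-\psi)})\,d\psi .$$
The weights on the right are nonnegative and independent of $k$. Their total mass is $r/r'+3xx'\le1$.

Let $w_k=|q_k(z)|^2/Q_J(z)$. The function $\Phi(h)=\frac12\log\sum_{k\in J}w_ke^{2h_k}$ is convex on $\mathbb R^J$, and $\Phi(0)=0$. Apply Jensen's inequality, placing the missing mass at $h=0$, and average over $\varphi$. The result is
$$T_J(z,r)\le\frac r{r'}T_J(z,r')+3xx'\,T_J(z,R).$$
Division by $r$ gives the lemma. □

### 3.2. Application to the Arnoldi process

Write
$$\mathcal N_z(a,r)=\int_a^r\nu(D(z,x))\,\frac{dx}x .$$

**Lemma 3.4.** *Let $\rho(0)=1$ and $M\ge m\ge3$. Assume that*
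$$\nu(D(z,x))\le3M\max(x,1/m)\qquad\text{for }|z|\le\tfrac12,\ x>0. \tag{3.2}$$
*Then, for $|z|\le1/2$ and $1/m\le a\le r\le1$,*
$$\max\big(S(z,r),T(z,r)\big)\le\mathcal N_z(a,r)+CMa\log(e/a), \tag{3.3}$$
$$|\mathcal N_z(a,r)-\mathcal N_0(a,r)|\le3M|z|\log(e/a). \tag{3.4}$$

*Proof.* We have $\rho(z)\ge1/2$, so (2.5) gives $s_i(z)\ge m^{-3/2}/28$. Let $\tau=m^{-2}$ and $\phi(x)=\frac12\log^+\big(r^2/(x+\tau^2)\big)$. This function is convex, and
$$\log^+(r/s)\le\phi(s^2)+\tau^2/(2s^2).$$
Lemma 2.2 therefore gives $S(z,r)\le\mathcal N_z(\tau,r)+C$. By (3.2),
$$\mathcal N_z(\tau,a)\le3M\big(a+m^{-1}\log m\big).$$
Lemma 3.1 adds at most $\log m$ when we pass from $S$ to $T$. Since $M\ge m$ and $m^{-1}\log(em)\le a\log(e/a)$, all the error terms are bounded as in (3.3).

Put $d=|z|$. From $D(z,x)\subset D(0,x+d)$ and (3.2) we get
$$\mathcal N_z(a,r)\le\int_{a+d}^{r+d}\nu(D(0,x))\Big(\frac1x+\frac d{x(x-d)}\Big)dx\le\mathcal N_0(a,r)+3Md+3Md\log\frac ra .$$
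Exchanging the two centers gives (3.4). □

## 4. Main results

### 4.1. The projections of the eigenvectors

**Theorem 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. If $A$ is normal and (1.2) holds, then for all $z\in\mathbb C$ and $r>0$,*
$$\sum_{j:\ |\lambda_j-z|\le r}\|\mathcal P_{m+1}u_j\|^2\le C_0\Big(1+\frac{mr}{\rho(z)}\Big).$$

*Proof.* Define
$$M=\sup\Big\{\frac{\rho(z)\,\nu(D(z,r))}r:\ z\in\mathbb C,\ r\ge\frac{\rho(z)}m\Big\}\le m(m+1).$$
It suffices to prove $M<C_0m$, since a smaller disc is contained in the one of radius $\rho(z)/m$.

Let $a_*>0$ be a small absolute constant, subject to finitely many conditions that appear below. None of the constants $C$ depends on $a_*$. Put $C_0=64\log(1/a_*)/a_*$, and suppose that $M\ge C_0m$.

Choose a pair $(z,r_0)$ at which the quotient is at least $M/2$, and normalize $z$. Then
$$\rho(0)=1,\qquad r_0\ge1/m,\qquad\nu(D(0,r_0))\ge Mr_0/2. \tag{4.1}$$
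Since $\nu$ has mass at most $2m$, we have $r_0\le4/C_0\le a_*$. Also $m\ge1/r_0\ge3$ and $Mr_0\ge C_0\ge16$. The definition of $M$ gives (3.2), because $\rho\ge1/2$ on $D(0,1/2)$.

Introduce the increasing radii $r_j$ and the normalized masses $V_j$ by
$$r_{j+1}=r_j^{4/5},\qquad V_j=\frac{\mathcal N_0(r_j,r_{j+1})}{Mr_{j+1}}.$$
Call an index $j$ *admissible* if
$$r_j\le a_*\qquad\text{and}\qquad\nu(D(0,r_j))>64\,m\,r_{j+3}^2=64\,m\,r_j^{1.024}.$$
By (4.1), the index $0$ is admissible when $a_*$ is small.

*Step 1: removing the polynomials with nearby zeros.* Let $j$ be admissible, and set $a=r_j$ and $R=r_{j+3}$. We may assume $R\le1/4$. Let $J$ be the set of $k$ for which $q_k$ has no zero in $D(0,2R)$.

If $k\notin J$, then $|q_k|\le4R|y_{k,\theta}|$ on $D(0,2R)$ for some zero $\theta$ in that disc. By (2.3),
$$(\nu-\nu_J)(D(0,2R))\le32\,mR^2. \tag{4.2}$$
Admissibility now gives $\nu_J(D(0,a))>\frac12\nu(D(0,a))$. Hence there is a point $z\in D(0,a)$ with $Q_J(z)\ge Q(z)/2$. At this point $T_J(z,\cdot)\le T(z,\cdot)+1$.

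By Lemma 3.4, for $a\le x\le r'\le R$,
$$T_J(z,r')\le\mathcal N_0(x,r')+CMx\log(e/a).$$
In particular $T_J(z,R)\le CMR\log(e/a)$. Since $D(z,R)\subset D(0,2R)$, Lemma 3.3 applies. For $2r\le r'\le R/4$ and $a\le x\le r'$ it gives
$$\frac{T_J(z,r)}{Mr}\le\frac{\mathcal N_0(x,r')}{Mr'}+C\Big(\frac x{r'}+\frac{r'}R\Big)\log\frac ea. \tag{4.3}$$
The restrictions on the radii hold in both uses below when $a_*$ is small.

*Step 2: the first scale.* Apply Step 1 with $j=0$. We have
$$\nu_J(D(z,2r_0))\ge\nu_J(D(0,r_0))\ge Mr_0/4 .$$
Lemma 3.2, with the radii $2r_0$ and $4r_0$, gives
$$T_J(z,4r_0)\ge(Mr_0/4-1)\log2\ge Mr_0/8 .$$
Use (4.3) with $r=4r_0$, $x=r_0$ and $r'=r_1$. Its error term is at most $Cr_0^{1/5}\log(e/r_0)$. For small $a_*$ we obtain
$$V_0\ge\frac1{32}-r_0^{1/10}. \tag{4.4}$$

*Step 3: from one scale to the next.* Let $j$ be admissible and apply Step 1. Set
$$r=r_{j+1}=a^{0.8},\qquad r'=r_{j+2}=a^{0.64},\qquad R=a^{0.512}.$$
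By Lemma 3.2, (4.2) and (3.4),
$$T_J(z,r)\ge\mathcal N_z(a,r)-(1+32mR^2)\log\frac ra\ge\mathcal N_0(a,r)-CM(a+R^2)\log\frac ea .$$
Here we used $1\le Ma$ and $m\le M$. Combining this with (4.3) for $x=r$ gives
$$V_j\le V_{j+1}+C\Big(\frac ar+\frac{R^2}r+\frac r{r'}+\frac{r'}R\Big)\log\frac ea .$$
The four ratios equal $a^{0.2}$, $a^{0.224}$, $a^{0.16}$ and $a^{0.128}$. For small $a_*$ it follows that
$$V_{j+1}\ge V_j-r_j^{1/10}. \tag{4.5}$$

*Step 4: conclusion.* Since $\log(r_{j+1}/r_j)=\frac14\log(1/r_{j+1})$,
$$V_j\ge\frac1{64}\quad\Longrightarrow\quad\nu(D(0,r_{j+1}))\ge\frac{Mr_{j+1}}{16\log(1/r_{j+1})}. \tag{4.6}$$
If $r_{j+1}\le a_*$ and $a_*$ is small, the right side exceeds $64m\,r_{j+1}^{1.024}$. The index $j+1$ is then admissible.

The radii $r_j$ increase to $1$. Let $\ell\ge1$ be the first index with $r_\ell>a_*$. For small $a_*$,
$$\sum_{j<\ell}r_j^{1/10}\le\sum_{n\ge0}a_*^{(5/4)^n/10}\le\frac1{128}.$$
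By induction, using (4.4)–(4.6), every $j<\ell$ is admissible and satisfies $V_j\ge1/64$. Apply (4.6) with $j=\ell-1$:
$$2m\ge\nu(D(0,r_\ell))\ge\frac{Ma_*}{16\log(1/a_*)}\ge4m .$$
This contradiction proves the theorem. □

### 4.2. The lower bound for the singular values

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. If $A$ is normal and (1.2) holds, then*
$$s_i(z)\ge c\,\frac im\,\rho(z)\qquad\text{for all }z\in\mathbb C\text{ and }i=1,\dots,m .$$

*Proof.* Normalize $z$. Lemma 2.2 and Theorem 4.1 give
$$3i/4\le C_0\big(1+2m\,s_i(0)\big).$$
This proves the claim for $i\ge4C_0$. For the remaining indices it suffices to show that $s=s_1(0)\ge1/(Cm)$. By (2.5) we may assume $m\ge81$, and we may also assume $s\le1/m$.

Put $R=m^{-1/2}$ and $D=D(0,2s)\subset D(0,R)$. Theorem 4.1 shows that $\nu(D)\le3C_0$ and that (3.2) holds with $M=C_0m$. By (3.3) with $a=1/m$, there is an absolute constant $C_1$ such that
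$$S(t,9R)\le C_1\sqrt m,\qquad T(t,R)\le C_1\sqrt m\qquad(t\in D). \tag{4.7}$$

We use the differentiated Poisson–Jensen formula, which can be checked on each linear factor of $q_k$. If $q_k(t)\ne0$, then
$$\frac{q_k'(t)}{q_k(t)}=\sum_{|\theta-t|<R}\frac{1-|\theta-t|^2/R^2}{t-\theta}+\frac1{\pi R}\int_0^{2\pi}e^{-\imath\varphi}\log|q_k(t+Re^{\imath\varphi})|\,d\varphi ,$$
where $\theta$ runs over zeros of $q_k$. Define
$$b(t)=\frac1{2\pi R}\int_0^{2\pi}e^{-\imath\varphi}\log Q(t+Re^{\imath\varphi})\,d\varphi,\qquad w_k(t)=\frac{|q_k(t)|^2}{Q(t)},\qquad Y_k=\sum_{|\theta|\le2R}|y_{k,\theta}| .$$

The function $\frac12\log Q-\log|q_k|$ is nonnegative. By the subharmonicity of $\log|q_k|$, its mean on the circle of radius $R$ about $t$ is at most $T(t,R)+\frac12\log(1/w_k(t))$. Thus, on $D$,
$$|q_k'-bq_k|\le Y_k+\frac2R\,(w_kQ)^{1/2}\Big(C_1\sqrt m+\frac12\log\frac1{w_k}\Big).$$
At a zero of $q_k$ this remains true with the last term read as zero. Since $\sum_kw_k=1$ and $w\log^2w\le1$ on $[0,1]$, we obtain
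$$W=\sum_k|q_k'-bq_k|^2\le2\sum_kY_k^2+Cm^2Q\qquad\text{on }D. \tag{4.8}$$

Let $n_k$ be the number of zeros of $q_k$ in $D(0,2R)$. If $n_k\le2C_1\sqrt m$, then (2.3) gives
$$\int Y_k^2\,d\mu\le2n_k^2\le Cm .$$

If $n_k>2C_1\sqrt m$, let $t\in D$. Each polynomial $y_{k,\theta}$ occurring in $Y_k$ has norm at most $2$ and has at least $n_k-1$ zeros within distance $3R$ of $t$. By (3.1) with radius $9R$, and by (4.7),
$$3^{n_k-1}|y_{k,\theta}(t)|\le2\,Q(t)^{1/2}e^{n_k/2}.$$
Hence $Y_k\le6n_k(\sqrt e/3)^{n_k}Q^{1/2}\le CQ^{1/2}$ on $D$, and $\int_DY_k^2d\mu\le C\nu(D)\le C$.

Integrating (4.8) now gives $\int_DW\,d\mu\le Cm^2$. By (2.4), $s\ge1/(Cm)$. □

### 4.3. Application to the Arnoldi min-max problem

**Corollary 4.3.** *Let $A$ be normal and assume (1.2).*

1. *If $\alpha_j\ne0$, some step $k\le m$ has a Ritz pair $(\theta,y)$ with*
$$\big(|\theta-\lambda_j|^2+\|Ay-\theta y\|^2\big)^{1/2}\le Cm\,\|A-\lambda_jI\|\,\|(I-\mathcal P_m)u_j\|\le Cm\,\|A-\lambda_jI\|\,\frac{\eta_j^{(m)}}{|\alpha_j|}.$$
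2. *Suppose that $n\ge4C_0$ indices $j$ satisfy $\lambda_j\in D(z,r)$ and $\|(I-\mathcal P_m)u_j\|\le1/2$. Then $\rho(z)\le2C_0\,mr/n$.*
3. *The smallest Ritz residual $\|Ay-\theta y\|$ of steps $1,\dots,m$ is at most*
$$Cm\,\min\{\|Ax-zx\|:\ z\in\mathbb C,\ x\in\mathcal K_m,\ \|x\|=1\}.$$

*Proof.* Assertions 1 and 3 follow from Theorem 4.2 with $i=1$, together with (2.1) and (2.2). In assertion 2, Theorem 4.1 gives $3n/4\le C_0+C_0mr/\rho(z)$, and $C_0\le n/4$. □

The bound in assertion 2 does not involve $\|A\|$, and it needs only a crude approximation of the eigenvectors. By (2.1), the condition $\eta_j^{(m)}/|\alpha_j|\le1/2$ is enough.

### 4.4. The Hermitian case

For Hermitian matrices the loss is smaller, and a direct argument gives the best constant for $i=1$.

**Theorem 4.4.** *If $A$ is Hermitian and (1.2) holds, then $s_i(z)\ge\sqrt{i/m}\;\rho(z)$ for all $z\in\mathbb C$ and $i=1,\dots,m$.*

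*Proof.* Passing from $\operatorname{Re}z$ to $z$ adds $(\operatorname{Im}z)^2$ to both $s_i^2$ and $\rho^2$. So we may take $z$ real, and then $z=0$. Write $\rho=\rho(0)$.

Let $H_k$ be the tridiagonal matrix of step $k$, and let $h$ be the modulus of the next subdiagonal entry. The Gram matrix of $A$ on $\mathcal K_k$, in the Lanczos basis, is
$$G_k=H_k^2+h^2e_ke_k^T .$$
It is positive definite, and $G_{k-1}$ is its leading principal submatrix. The block inversion formula gives
$$\operatorname{tr}G_k^{-1}-\operatorname{tr}G_{k-1}^{-1}=\frac{\|x\|^2}{x^HG_kx}, \tag{4.9}$$
where $x$ is any nonzero vector with $G_kx\in\mathbb Ce_k$, and $\operatorname{tr}G_0^{-1}=0$. We show that (4.9) is at most $\rho^{-2}$.

If $H_k$ is singular, take $x$ in its kernel. It represents a Ritz vector, so the bound holds.

Otherwise take $x=hH_k^{-2}e_k$. Let $\theta_l$ be the eigenvalues of $H_k$, with orthonormal eigenvectors $x_l$, and put $c_l=h^2|e_k^Tx_l|^2/\theta_l^2$. Then $\theta_l^2(1+c_l)=x_l^HG_kx_l\ge\rho^2$. Therefore
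$$\rho^2\|x\|^2=\rho^2\sum_l\frac{c_l}{\theta_l^2}\le\sum_lc_l(1+c_l)\le\sum_lc_l+\Big(\sum_lc_l\Big)^2=x^HG_kx .$$
Summing (4.9) over $k$ yields $i/s_i(0)^2\le\operatorname{tr}G_m^{-1}\le m/\rho^2$. □

## 5. Sharpness of the bounds

**Example 5.1 (the orders in Theorems 4.1 and 4.2 are optimal).** Let $N=m+1$ and $v=e_1$. Let $A$ be the cyclic shift, $Ae_j=e_{j+1}$ with $e_{N+1}=e_1$. The only Ritz pair of step $k\le m$ is $(0,e_k)$, so $\rho(1)=\sqrt2$.

The Gram matrix of $A-I$ on $\mathcal K_m$ is $\operatorname{tridiag}(-1,2,-1)$. Hence
$$s_i(1)=2\sin\frac{i\pi}{2(m+1)}\le\frac\pi{\sqrt2}\,\frac im\,\rho(1)\qquad(i=1,\dots,m).$$
Also $\|\mathcal P_{m+1}u_j\|=1$ for every $j$. For $0<r\le2$, the disc $D(1,r)$ contains at least
$$1+2\Big\lfloor\frac{Nr}{2\pi}\Big\rfloor\ge\frac12\Big(1+\frac{mr}{2\pi}\Big)$$
eigenvalues. Thus one unitary matrix attains both bounds up to constants, for all $i$ and all $r\le2$ at once.

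**Example 5.2 (the factor $\sqrt m$ in Theorem 4.4 is exact for $i=1$).** Let $B$ be the $m\times m$ matrix $\operatorname{tridiag}(-1,2,-1)$ with its $(1,1)$ entry replaced by $1$. Its leading blocks $B_l$ are positive definite, and $B_l^{-1}e_1=(l,l-1,\dots,1)^T$. Take $v=e_1$ and
$$A=\begin{pmatrix}0&\varepsilon e_1^T\\ \varepsilon e_1&B\end{pmatrix},\qquad\varepsilon\downarrow0 .$$

At step $k\le m$, one Ritz value is $O(\varepsilon^2)$ and the others stay away from zero. The Ritz vector of the small one has coordinates $(1,-\varepsilon B_{k-1}^{-1}e_1)+O(\varepsilon^2)$, so its residual is $\varepsilon+O(\varepsilon^2)$. Thus $\rho(0)=\varepsilon+O(\varepsilon^2)$.

The first $m-1$ columns of $B$ span the orthogonal complement of $(1,\dots,1)^T$. So there is $x\in\mathbb R^m$ with last entry zero and $\|e_1-Bx\|=m^{-1/2}$. The trial vector $(1,-\varepsilon x)\in\mathcal K_m$ gives $s_1(0)\le\varepsilon m^{-1/2}+O(\varepsilon^2)$. Together with Theorem 4.4, this shows that $\rho(0)/s_1(0)\to\sqrt m$.

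**Example 5.3 (the earlier steps are needed).** Let $A=0\oplus Z$, where $Z$ is the cyclic shift on $e_1,\dots,e_{m+1}$. This matrix is normal. Let $u$ be its unit null vector, and take $v=\sqrt{1-\varepsilon^2}\,u+\varepsilon e_1$ with $0<\varepsilon<1$.

The Arnoldi basis is $v,e_2,e_3,\dots$, and $s_1(0)=\|(I-\mathcal P_m)u\|=\varepsilon$. For $2\le k\le m$, however, the only Ritz vector is $e_k$. It has residual one and is orthogonal to $u$. So $\rho$ cannot be replaced by its analogue for the last step alone.

**Example 5.4 (normality cannot be dropped).** Let $N=2n$, $m=2n-1$ and $v=e_1$. Define $Ae_j=e_{j+1}$ for $j\le n$ and $Ae_j=\frac14e_{j+1}$ for $j>n$, with $e_{N+1}=e_1$. Then $\|A\|=1$, and the eigenvalues are the distinct roots of $t^N=2^{-N}$.

Every Ritz pair of steps $1,\dots,m$ has $\theta=0$ and residual at least $1/4$. The eigenvalue $1/2$ has an eigenvector with entries $1,2,\dots,2^n,2^{n-1},\dots,2$. After normalization, its distance from $\mathcal K_m$ is at most $2^{1-n}$. By (2.2),
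$$s_1(1/2)\le3\cdot2^{-n},\qquad\text{while}\qquad\rho(1/2)\ge1/2 .$$

## 6. Concluding remarks

We have compared the best Ritz vector of the first $m$ steps with the best vector of $\mathcal K_m$, for an arbitrary target and without any separation condition. The worst ratio of their residuals is exactly $\sqrt m$ for Hermitian matrices and of order $m$ for normal matrices. For general matrices it can be exponential in $m$. In the normal case, the min-max value of [2] therefore controls a Ritz pair that the method actually computes.

Two points are not settled here. The constant $c$ produced by our proof is very small, so the explicit bound (2.5) is the better one for practical values of $m$. Also, optimality has been proved for the two inequalities (1.1), but not for their combination with (2.2) in Corollary 4.3(1). In Example 5.1 we have $\|(I-\mathcal P_m)u_j\|=(m+1)^{-1/2}$, so the best factor in the first inequality of that assertion has order between $\sqrt m$ and $m$.
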